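\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\mse}{\operatorname{mse}}

\title{\LARGE \bf Byzantine-Resilient Hypothesis Testing with Correlated Private Signals: An Exact Condition for Private Links, and Learning Below Connectivity $2f+1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
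We consider $n$ networked agents, some of them Byzantine, who try to identify the true state of the world from streams of private signals. We show that correlation between the signals can replace the redundancy usually required for this task, provided the adversary cannot read the signals of regular agents. Our main result is a necessary and sufficient condition for an agent to learn the truth. It holds for every known directed graph, every known joint likelihood on finite alphabets and every family of adversarial sets, when links are private or are overheard with a delay of at least $n$ steps. If the condition holds, the agent learns exponentially fast. If it fails, the adversary can make two states look exactly alike to that agent. Against an adversary that hears all messages at once, we prove a sufficient condition. It implies that suitably designed, arbitrarily weak correlation lets agents learn whenever they could under crash faults. Finally, for identical Gaussian sensors that share an arbitrarily weak common noise, we give a polynomial-time local rule that also withstands this adversary. It tolerates $f$ Byzantine agents in total with connectivity $f+1$, given $2f+1$ informative agents for each pair of states. Neither number can be lowered in general.
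\end{abstract}

\section{Introduction}
In distributed hypothesis testing, each agent of a network observes a stream of private signals, and the agents exchange messages to find out which of finitely many states generates those signals. When everybody cooperates, the problem is solved by rules that pool neighboring beliefs \cite{jad,nedic,lalitha}. Su and Vaidya \cite{su} studied such rules in the presence of Byzantine agents. Mitra, Richards and Sundaram \cite{mrs} then replaced pooling by a min-rule. A filtered version of their rule tolerates $f$ Byzantine agents per neighborhood if, for each pair of hypotheses, the graph is strongly $(2f+1)$-robust with respect to the \emph{source agents} that can tell the pair apart. Later work added convergence rates \cite{mrs2} and time-varying graphs \cite{wu}. The robustness condition demands two kinds of redundancy. An agent that is not a source needs $2f+1$ neighbors, and it needs the network to contain $2f+1$ sources. For independent signals on an undirected graph, both demands are forced by the classical cut argument \cite{dolev,flm}.

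The model of \cite{mrs} has two features that its analysis does not use. The signals of different agents may be correlated. Also, the adversary is said to know the model, the algorithm, the messages and the true state, but the signals of the regular agents are not on this list. Together, these features give an agent a way to check what it is told, since a fabricated report has to fit a signal that the liar has not seen. \emph{For which graphs and which joint likelihoods can the regular agents then learn the truth?}

Our main contribution, Theorem~\ref{thm:main}, answers this question exactly when the signal spaces are finite, the graph and the joint likelihoods are known, and messages between regular agents stay hidden for at least $n$ steps. This includes the standard model of private links. An agent can learn if and only if it lies in no \emph{deceivable set}, a notion defined by two conditions on edges and one linear feasibility problem. The graph may be directed, and the family of possible adversarial sets is arbitrary.

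We then turn to the adversary of \cite{mrs}, which hears every message immediately. Here we prove a sufficient condition (Theorem~\ref{thm:public}), but no general characterization. The condition shows that suitably designed, arbitrarily weak correlation removes the need for any redundancy beyond what crash faults require (Corollary~\ref{cor:crash}). For identical Gaussian sensors with a common noise term, we also give a local, polynomial-time rule that uses no identities, no topology information beyond a bound on $n$, and no bound on the number of adversaries (Theorem~\ref{thm:gauss}). It succeeds if the regular agents induce a strongly connected graph and the regular sources outnumber the adversaries. In particular, an agent may have only one regular neighbor.

Authentication by correlated observations was developed by Maurer and Wolf \cite{mw}. Their simulatability condition, for two parties and an active eavesdropper, is the ancestor of our condition, and we borrow their device of disclosing a message-dependent block of observations. Narayanan et al.\ \cite{npsw} characterize the correlations that allow broadcast among three parties. The work closest to ours is that of Anilkumar et al.\ \cite{asnp}, who determine which functions a trusted decoder can compute robustly from users linked directly to it. Our linear condition, applied to a single decoder, has the same form as the one underlying theirs. On general graphs, reliable communication has been characterized with perfect pairwise keys \cite{bf}, and with directed private links but no correlation \cite{dw,sgsr}. The random challenges that we use come from this literature. Recently, Mallick and Chebolu \cite{mc} found the optimal exponent for binary testing on undirected graphs with ideal signatures and independent signals.

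We know of no earlier characterization that covers an arbitrary joint law on an arbitrary graph. The difficulty is that the evidence exposing a lie may be spread over agents who cannot communicate reliably, and forwarding this evidence may hand it to the adversary. We overcome it by an argument in which the evidence is never collected in one place (Lemma~\ref{lem:separate}).

\section{Model and Problem Formulation}
\textbf{Network Model:} The agents $\cV=\{1,\ldots,n\}$ are the vertices of a fixed directed graph $\cG$, and an edge $(i,j)$ lets $i$ send messages to $j$. We call $\cG$ undirected if every edge has a reverse edge. A path \emph{avoids} a set if none of its vertices, endpoints included, lies in that set. At each step $t=1,2,\ldots$, agent $i$ observes a signal, tosses private coins, and sends a message on each outgoing edge. It then receives the messages of that step and outputs a belief $\mu_{i,t}$. Its \emph{view} consists of its signals, coins and received messages. There are no signatures and no pre-shared keys.

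\textbf{Observation Model:} The true state $\ts$ belongs to a set $\Theta$ of $m\ge2$ hypotheses, and beliefs are distributions on $\Theta$. The signal profiles $s_t=(s_{1,t},\ldots,s_{n,t})$ are i.i.d.\ over time with joint law $l(\cdot|\ts)$. Signals of agent $i$ lie in a set $\cS_i$, which is finite except in the Gaussian model of Section~\ref{sec:rule2}. For $\cU\subseteq\cV$, write $s_{\cU}=(s_i)_{i\in\cU}$ and $\cS_{\cU}=\prod_{i\in\cU}\cS_i$. As in \cite{mrs}, agent $i$ is a \emph{source} for $\theta,\theta'$ if the marginal law of $s_i$ differs under these two hypotheses. The set of such agents is $\cS(\theta,\theta')$.

\textbf{Adversary Model:} The set $\cA$ of Byzantine agents is an unknown, fixed member of a family $\fA$ of subsets of $\cV$. Examples are the $f$-local sets of \cite{mrs}, and the sets of size at most $f$. Agents outside $\cA$ are \emph{regular}. A \emph{world} is a pair $w=(\theta,\cA)\in\Theta\times\fA$. One adversary controls $\cA$, and it knows the model, the learning rule and the world. When choosing its messages at step $t$, it may use its own coins, together with
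\begin{itemize}
\item the signals of $\cA$ and the messages addressed to $\cA$, up to and including step $t$;
\item all messages sent anywhere in the network up to step $t-\Delta$.
\end{itemize}
We call $\Delta\in\{0,1,\ldots,\infty\}$ the \emph{lag}. Private links correspond to $\Delta=\infty$, and immediate eavesdropping to $\Delta=0$. The adversary has no other access to the signals or coins of regular agents.

Our \textbf{objective} is to determine which agents can learn, in the following sense.

\begin{definition}[\textbf{Learning}]
Agent $v$ \emph{learns} under a rule if $\mu_{v,t}(\ts)\to1$ almost surely, in every world $(\ts,\cA)$ with $v\notin\cA$ and for every adversary strategy. It learns \emph{at rate} $\rho>0$ if, in all these cases,
\begin{equation}\label{eq:rate}
\liminf_{t\to\infty}-\frac1t\log\mu_{v,t}(\theta)\ge\rho\quad\text{almost surely, for all }\theta\ne\ts .
\end{equation}
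It \emph{can learn} if it learns under some rule.
\end{definition}

Two worlds $w_0=(\theta_0,\cA_0)$ and $w_1=(\theta_1,\cA_1)$ are \emph{opposed} if $\theta_0\ne\theta_1$. For such a pair, let $\cC=\cV\setminus(\cA_0\cup\cA_1)$ be the set of agents that are regular in both, and consider a non-empty set $\cU\subseteq\cC$.

\begin{definition}[\textbf{Witnesses}]
For $b\in\{0,1\}$, the set $\cK_b$ of \emph{$b$-witnesses} of $\cU$ consists of the agents outside $\cU$ that have a directed path to $\cU$ avoiding $\cA_b$.
\end{definition}

In world $w_0$, the group $\cU$ can obtain the true signals of $\cK_0$, whereas reports that appear to come from $\cK_1$ may be forged. This leads to two sets of laws on $\cS_{\cU}\times\cS_{\cK_0}\times\cS_{\cK_1}$:
\begin{align*}
\cP_0&=\{\text{law of }(s_{\cU},s_{\cK_0},y):\ s\sim l(\cdot|\theta_0),\ y\sim\Phi_0(\cdot|s_{\cA_0})\},\\
\cP_1&=\{\text{law of }(s_{\cU},x,s_{\cK_1}):\ s\sim l(\cdot|\theta_1),\ x\sim\Phi_1(\cdot|s_{\cA_1})\}.
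\end{align*}
Here $\Phi_b$ ranges over all stochastic kernels from $\cS_{\cA_b}$ to $\cS_{\cK_{1-b}}$. An agent in $\cK_0\cap\cK_1$ contributes two separate coordinates.

\begin{definition}[\textbf{Deceivable sets}]
The set $\cU$ is \emph{deceivable} for $(w_0,w_1)$ if
\begin{enumerate}
\item[(D1)] there is no edge from $\cC\setminus\cU$ to $\cU$;
\item[(D2)] there is no edge from $\cU$ to $\cC\cap(\cK_0\cup\cK_1)$;
\item[(D3)] $\cP_0\cap\cP_1\neq\emptyset$.
\end{enumerate}
It is \emph{weakly deceivable} if it satisfies (D1) and
\begin{enumerate}
\item[(D3$'$)] for each $b\in\{0,1\}$ there is a kernel $\Phi_b$ such that the law of $(s_{\cU},y)$ under $\theta_b$, with $y\sim\Phi_b(\cdot|s_{\cA_b})$, equals the law of $(s_{\cU},s_{\cK_{1-b}})$ under $\theta_{1-b}$.
\end{enumerate}
When no pair is named, these terms mean that the property holds for some pair of opposed worlds.
\end{definition}

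Taking marginals shows that (D3) implies (D3$'$), so deceivable sets are weakly deceivable.

\section{Proposed Learning Rules}
Both rules run in consecutive \emph{epochs} of a fixed length $T$. At the end of an epoch, each agent privately casts a vote for one hypothesis. If $c_{i,t}(\theta)$ counts the votes of agent $i$ for $\theta$ up to step $t$, its belief is
\begin{equation}\label{eq:belief}
\mu_{i,t}(\theta)=\frac{\exp c_{i,t}(\theta)}{\sum_{\theta'\in\Theta}\exp c_{i,t}(\theta')}.
\end{equation}
It therefore suffices to describe one epoch.

\subsection{A Rule for Arbitrary Joint Likelihoods}\label{sec:rule1}
Here the agents know $\cG$, $l$, $\fA$ and their own identities. The building block is a \emph{session}, which is attached to opposed worlds $(w_0,w_1)$ and a non-empty set $\cU\subseteq\cC$ that is not deceivable for them. A session has $N$ silent steps in which signals are collected, followed by $n$ steps of communication. At its start, each agent knows whether it is \emph{enabled} for side $0$, and whether it is enabled for side $1$. Step 2 below specifies how this is decided.

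For each $k\in\cK_b$, fix a shortest path from $k$ to $\cU$ avoiding $\cA_b$, and call it the \emph{$b$-route} of $k$. It has at most $n-1$ edges. To \emph{report} a string for side $b$, agent $k$ sends the string on its $b$-route if it is enabled for side $b$, and sends a fixed default string otherwise. Relays, enabled or not, pass the content on at one hop per step. Missing or malformed content is replaced by the default.

The session runs one of three tests, according to the first of (D1)--(D3) that fails.
\begin{itemize}
\item \textbf{Test 1.} Fix an edge $(j,u)$ with $j\in\cC\setminus\cU$ and $u\in\cU$. Agent $j$ sends $0$ to $u$ if it is enabled for side $0$, and $1$ otherwise. The \emph{verdict} is the bit received.
\item \textbf{Test 2.} Fix $c\in\{0,1\}$ and an edge $(u,k)$ with $u\in\cU$ and $k\in\cC\cap\cK_c$. Agent $u$ sends $k$ a fresh, uniformly random $N$-bit string, which $k$ reports for side $c$. The verdict is $c$ if the string delivered to $\cU$ equals the string drawn, and $1-c$ otherwise.
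\item \textbf{Test 3.} The polytopes $\cP_0$ and $\cP_1$ are disjoint. By strict separation, we can fix $\gamma\in(0,1]$ and a function $g$ with values in $[-1,1]$ such that
\begin{equation}\label{eq:sep}
\mathbb{E}_P[g]\ge\gamma\ \text{ for all }P\in\cP_0,\qquad \mathbb{E}_P[g]\le-\gamma\ \text{ for all }P\in\cP_1 .
\end{equation}
For $b=0,1$, each $b$-witness reports its $N$ signals for side $b$. Let $z_1,\ldots,z_N$ be the signals of $\cU$. Let $x_1,\ldots,x_N$ and $y_1,\ldots,y_N$ be the values delivered on the $0$-routes and the $1$-routes. The verdict is $0$ if $\sum_{t=1}^N g(z_t,x_t,y_t)>0$, and $1$ otherwise.
\end{itemize}
There are finitely many triples $(w_0,w_1,\cU)$, so we use one value of $\gamma$ for all of them. Each member of $\cU$ keeps a \emph{record} of its $N$ signals, any string it drew, and what was delivered to it in the test. Other agents keep an empty record. The verdict is thus a function of the records of $\cU$, although no single agent need be able to compute it.

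An epoch consists of stages $r=1,\ldots,n$. Each stage performs Steps 1 and 2, and Step 3 ends the epoch.
\begin{itemize}
\item \underline{\textbf{Step 1: Labels}:} The \emph{label} $\lambda_{i,r}$ of agent $i$ is the list of its records from the earlier stages of this epoch. Encode labels injectively as strings of a common length $B_r$ bits, with $B_1=0$. Fix $J_r=2nB_r+1$ maps $\varphi_{r,j}:\{0,1\}^{B_r}\to\{1,\ldots,2n\}$ with the following property: for any list of at most $n$ pairs of distinct strings, one of the maps separates every pair in the list.\footnote{Such maps exist. Consider $n$ pairs of strings, equal pairs allowed. A uniformly random map merges some unequal pair with probability at most $n/(2n)=1/2$. There are $2^{2nB_r}$ such lists, so $J_r$ independent maps all fail on some list with probability at most $2^{2nB_r-J_r}<1$.}
\item \underline{\textbf{Step 2: Sessions}:} Go through all ordered pairs of opposed worlds, all $j\le J_r$, and all vectors $\tau^0,\tau^1\in\{1,\ldots,2n\}^{\cV}$, in a fixed order. Put $\cU=\{i\in\cC:\tau^0_i=\tau^1_i\}$. If $\cU$ is non-empty and not deceivable for the pair, run a session in which
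\begin{equation}\label{eq:enable}
\text{agent $i$ is enabled for side $b$}\iff\varphi_{r,j}(\lambda_{i,r})=\tau^b_i .
\end{equation}
There are at most $M_r=m^2 4^n J_r(2n)^{2n}$ sessions in the stage, and each uses $N=N_r=\lceil 8\gamma^{-2}\log(8nM_r)\rceil$. The schedule does not depend on the data.
\item \underline{\textbf{Step 3: Vote}:} A \emph{trace} of a world $w=(\theta,\cA)$ assigns to each agent outside $\cA$ a well-formed record for every session of the epoch. A trace determines the labels of these agents. A session is \emph{$b$-pertinent} to the trace if its world $w_b$ equals $w$ and all agents outside $\cA$ are enabled for side $b$. In that case $\cU\cap\cA=\emptyset$, so the trace determines the verdict. The trace is \emph{good} if, for $b=0,1$, every $b$-pertinent session has verdict $b$. Agent $v$ votes for $\theta$ if its own records occur, as the records of $v$, in a good trace of some world $(\theta,\cA)$ with $v\notin\cA$. If this does not single out one hypothesis, it votes arbitrarily.
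\end{itemize}

\textbf{Intuition behind the learning rule:} Compare the actual run with a rival explanation from an opposed world, and let $\cU$ be the set of agents whose labels are the same in both. One session was prepared for exactly this comparison. Every other agent of $\cC$ has a label that contradicts the rival explanation, so it withholds its data from the rival side. The adversary must forge those data, and the test detects the forgery. Hence the records of some member of $\cU$ also contradict the rival explanation, and that member withholds its data in the next stage. The set $\cU$ keeps shrinking until it is empty or deceivable.

\subsection{A Local Rule for Common Gaussian Noise}\label{sec:rule2}
Now suppose that every agent, regular or not, observes
\begin{equation}\label{eq:gauss}
s_{i,t}=h_i(\ts)+\sigma W_t+\zeta_{i,t},
\end{equation}
where all $W_t$ and $\zeta_{i,t}$ are independent standard normal variables and $0<\sigma\le1$. Agent $i$ is a source for $\theta,\theta'$ when $h_i(\theta)\ne h_i(\theta')$. It needs to know only $\Theta$, its own function $h_i$, $\sigma$ and $n$. Any common upper bound may serve as $n$. With $C_0$ a sufficiently large absolute constant, set
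\begin{equation}\label{eq:param}
\Gamma=\frac{1}{2(n+\sigma^{-2})^2},\quad \eta=\frac{\Gamma}{100n},\quad R=\Big\lfloor\frac{4n}{\eta^2}\Big\rfloor+1,\quad N=\Big\lceil \frac{C_0n^2R\log(mn)}{\eta^{4}}\Big\rceil .
\end{equation}
On $\mathbb{R}^N$ we use the normalized inner product $\langle p,q\rangle=\frac1N\sum_tp_tq_t$ and its norm. An epoch has one \emph{block} of $N+R$ steps for each $\theta\in\Theta$. In the block of $\theta$, agent $i$ acts as follows.
\begin{itemize}
\item \underline{\textbf{Step 1: Local test}:} Let $\hat h_i$ be the element of $h_i(\Theta)$ nearest to the average of all its earlier signals (arbitrary in the very first block). The agent \emph{objects} if $\hat h_i\ne h_i(\theta)$.
\item \underline{\textbf{Step 2: Splitting the signal}:} It silently collects $N$ signals and subtracts $\hat h_i$ from each, obtaining $\xi_i\in\mathbb{R}^N$. It draws a standard normal vector $G_i$ and sets
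\[
y_i=\xi_i+G_i/\sqrt{2n},\qquad z_i=\xi_i-\sqrt{2n}\,G_i,\qquad L_i(p)=\|p\|^2-2\langle p,z_i\rangle .
\]
\item \underline{\textbf{Step 3: Validated averaging}:} Starting from $p_i=0$, it repeats the following for $R$ rounds. It sends $p_i$ to all out-neighbors. Its \emph{offers} are the vectors received in this round (at most one per incoming edge), the zero vector, and $y_i$ if it objects. Offers of norm greater than $2$ are dropped. Its \emph{candidates} are the vectors $(1-\alpha)p_i+\alpha q$, with $q$ an offer and $\alpha\in\{1/2,\eta\}$. If the candidate $p$ that minimizes $L_i$ satisfies $L_i(p)\le L_i(p_i)-2\eta^2$, the agent replaces $p_i$ by $p$.
\item \underline{\textbf{Step 4: Score}:} Its \emph{score} for $\theta$ is the final value of $L_i(p_i)$.
\end{itemize}
At the end of the epoch, the agent votes for a hypothesis with the largest score.

\textbf{Intuition behind the learning rule:} Agents argue against $\theta$ by contributing to an estimate of the common noise, and each agent judges such estimates with its private vector $z_i$. Against the true state, only the adversary contributes. It has $|\cA|$ noisy observations of the common noise, however many messages it sends. Against a false state, the regular sources contribute more observations than that. Their estimate is better, and the score is lower.

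\begin{remark}
Several ingredients of this rule are known. The split in Step 2 is Gaussian data fission \cite{fission}. Screening Byzantine updates with a trusted loss appears in \cite{zeno}. Reusing held-out data by accepting only clear improvements, with a union bound over the possible decisions, follows \cite{ladder}. The argument that nearly equal squared losses force nearly equal predictors is in the spirit of \cite{krr}. We combine them to obtain a count of objectors that the adversary cannot inflate beyond its own size.
\end{remark}

\section{Main Results}
We begin with the exact condition for learning.

\begin{theorem}\label{thm:main}
Let $\cG$, $\fA$ and the joint likelihoods $l$ be arbitrary and known to the agents.
\begin{enumerate}
\item[(i)] Suppose the signal spaces are finite and $\Delta\ge n$. Under the rule of Section~\ref{sec:rule1}, every agent that lies in no deceivable set learns at rate $1/(2T)$. Messages come from a fixed finite alphabet, and $T\le\big(mn^n\gamma^{-1}\log(2|\cS_{\cV}|+1)\big)^{O(n)}$.
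\item[(ii)] Suppose $v$ lies in a set that is deceivable for $(w_0,w_1)$. Then, for every rule and every lag, there are adversary strategies in $w_0$ and $w_1$ under which the entire view of $v$ has the same law. This part also holds for real-valued signals.
\end{enumerate}
In particular, for finite signal spaces and $\Delta\ge n$, an agent can learn if and only if it lies in no deceivable set.
\end{theorem}

The remaining results hold for every lag, including $\Delta=0$.

\begin{theorem}\label{thm:public}
Suppose the signal spaces are finite, and $\cG$, $\fA$ and $l$ are known to the agents. There is a rule under which, for every lag, every agent that lies in no weakly deceivable set learns at a positive rate.
\end{theorem}

\begin{corollary}\label{cor:crash}
Take any model with finite signal spaces and signals that are independent across agents, and any $\epsilon\in(0,1)$. One can append finitely many bits to each signal so that the following hold.
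\begin{enumerate}
\item[(i)] Under every hypothesis, the bits appended at any one agent are uniform and independent of its original signal. The joint law is pointwise within a factor $1\pm\epsilon$ of the product of its marginals.
\item[(ii)] A set of agents containing no source for $\theta,\theta'$ has the same joint signal law under $\theta$ and $\theta'$.
\item[(iii)] For every known $\cG$ and $\fA$, and every lag, agent $v$ can learn if and only if the following holds: for each $\cA\in\fA$ with $v\notin\cA$ and each pair of distinct hypotheses, there is a path (possibly of length zero) from a source to $v$ that avoids $\cA$.
\end{enumerate}
\end{corollary}

The path condition in (iii) would be needed even if the adversaries merely stayed silent. In the augmented model, one regular source and one regular path suffice against any number of Byzantine agents.

\begin{theorem}\label{thm:gauss}
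Consider the model \eqref{eq:gauss} with $0<\sigma\le1$, any lag, and a world $(\ts,\cA)$ in which
\begin{enumerate}
\item[(i)] the regular agents induce a strongly connected subgraph of $\cG$;
\item[(ii)] $|\cS(\ts,\theta)\setminus\cA|>|\cA|$ for every $\theta\ne\ts$.
\end{enumerate}
Under the rule of Section~\ref{sec:rule2}, and for every adversary strategy, each regular agent satisfies \eqref{eq:rate} with $\rho=1/(2T)$. Here $T=m(N+R)=O\big(mn^9(n+\sigma^{-2})^{12}\log(mn)\big)$. An epoch takes a number of real arithmetic operations that is polynomial in $m$, $n$ and $1/\sigma$.
\end{theorem}

\begin{corollary}\label{cor:gauss}
In the model \eqref{eq:gauss}, let $\fA$ consist of all sets of size at most $f$, and let the lag be arbitrary. In (ii) and (iii), let $v\notin\cS(\theta_0,\theta_1)$ for some $\theta_0\neq\theta_1$.
\begin{enumerate}
\item[(i)] Let $0<\sigma\le1$. If $\cG$ stays strongly connected after deleting any set of at most $f$ agents, and every pair of hypotheses has at least $2f+1$ sources, then all agents can learn.
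\item[(ii)] For any $\sigma\ge0$, agent $v$ cannot learn if $|\cS(\theta_0,\theta_1)|\le2f$, or if some set of at most $f$ other agents meets every path from $\cS(\theta_0,\theta_1)$ to $v$.
\item[(iii)] For $\sigma=0$ and undirected $\cG$, agent $v$ cannot learn if some set of at most $2f$ other agents meets every such path.
\end{enumerate}
\end{corollary}

\begin{remark}
Take an undirected ring with two hypotheses, three sources and $f=1$. For $\sigma=0$, no agent other than the sources can learn. For every $\sigma\in(0,1]$, all agents can.
\end{remark}

\section{Discussion}\label{sec:discuss}
\textbf{(Relation to the Classical Cut Condition)}: Like strong robustness, the condition of Theorem~\ref{thm:main} asks that every group of agents have some way of escaping deception. Suppose the signals are independent. If $\cU$ contains a source for $\theta_0,\theta_1$, then (D3) and (D3$'$) fail. Otherwise both hold, since $\Phi_b$ can ignore its input and sample $s_{\cK_{1-b}}$ under $\theta_{1-b}$. If $\cG$ is also undirected, then (D1) says that $\cU$ is a union of components of $\cG-(\cA_0\cup\cA_1)$, and it implies (D2). We recover the usual requirement that no two admissible adversarial sets together separate $v$ from the sources.

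\textbf{(What the Adversary Knows)}: Extra observations of the adversary can be modeled as the signal of an isolated agent that belongs to every set in $\fA$. If this signal is the entire profile, then (D3) holds exactly when $s_{\cU}$ has the same law under $\theta_0$ and $\theta_1$. Indeed, $\Phi_b$ can then sample $s_{\cK_{1-b}}$ from its conditional law given $s_{\cU}$ under $\theta_{1-b}$. By Corollary~\ref{cor:crash}(ii), the bits appended there would be useless against this adversary, so the gain comes from the privacy of the signals. The guarantees of \cite{mrs} need neither this privacy nor knowledge of the joint law.

\textbf{(Reliable Communication)}: Let $\theta$ be a message that forms part of the signal of a sender who is never adversarial, and let everything else in the signals have a law that does not depend on $\theta$. Increasing the $N_r$ makes the error probability of one epoch as small as we wish. Theorem~\ref{thm:main} thus determines when reliable transmission is possible over directed private links, given unlimited samples of an arbitrary finite correlated source.

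\textbf{(Complexity)}: For a given triple $(w_0,w_1,\cU)$, condition (D3) is a linear feasibility problem in $\Phi_0,\Phi_1$. There can be exponentially many triples, and the rule of Section~\ref{sec:rule1} votes by exhaustive search. That rule establishes what is possible and is not efficient. The rule of Section~\ref{sec:rule2} is polynomial, with exponents that we have not optimized. We do not claim that the rate of either rule is optimal.

\textbf{(Short Lags)}: For $\Delta<n$, Theorems~\ref{thm:main} and \ref{thm:public} do not decide the case of an agent that lies in a weakly deceivable set but in no deceivable one. A fast eavesdropper may copy the challenge in Test 2, or adapt its forgery to the true reports in Test 3.

\section{Proofs of the Main Results}
In the proofs of the positive results we condition on the coins of the adversary, so that its strategy is deterministic. The \emph{past} of a session, block or epoch means everything that happened in the network before it began. The first lemma turns a constant success probability into exponential convergence.

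\begin{lemma}\label{lem:vote}
Let $E_k$ be an event that is determined by the end of epoch $k$ and has probability at most $1/4$ given the past of that epoch. Suppose that almost surely, for all large $k$, agent $v$ votes for $\ts$ in epoch $k$ unless $E_k$ occurs. Then \eqref{eq:rate} holds with $\rho=1/(2T)$.
\end{lemma}
\begin{proof}
By the strong law for bounded martingale differences, the upper density of the epochs $k$ in which $E_k$ occurs is almost surely at most $1/4$. Hence, for $\theta\neq\ts$,
\[
\liminf_{t\to\infty}\frac{c_{v,t}(\ts)-c_{v,t}(\theta)}{t/T}\ge\frac34-\frac14=\frac12 .
\]
By \eqref{eq:belief}, $-\log\mu_{v,t}(\theta)\ge c_{v,t}(\ts)-c_{v,t}(\theta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
The records of the regular agents in an epoch form a trace of the true world, which we call the \emph{actual trace}. Whether a session is pertinent to it depends only on the labels at the start of the stage, and hence on the past of the session.

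\begin{lemma}\label{lem:session}
Let $\Delta\ge n$. Given any past in which a session is $b$-pertinent to the actual trace, its verdict is $b$ with probability at least $1-2e^{-N\gamma^2/8}$.
\end{lemma}
\begin{proof}
The true world is $w_b$. All $b$-witnesses are regular and enabled for side $b$, and all $b$-routes consist of regular agents. A regular $(1-b)$-witness $k$ belongs to $\cC\setminus\cU$, so $\tau_k^0\ne\tau_k^1$. Since $k$ is enabled for side $b$, \eqref{eq:enable} gives
\begin{equation}\label{eq:silent}
\text{no regular $(1-b)$-witness is enabled for side $1-b$.}
\end{equation}

\underline{\textbf{Test 1:}} Agent $j$ is regular and is a witness for both sides. It is therefore enabled for side $b$ only, and it sends $b$.

\underline{\textbf{Test 2:}} If $b=c$, the string returns to $\cU$ unchanged and the verdict is $b$. If $b\ne c$, then $k$ sends the default by \eqref{eq:silent}. The random string then appears only on the edge $(u,k)$, which joins two regular agents. Communication lasts $n\le\Delta$ steps, so the adversary does not see the string during the session. The delivered string is thus independent of it. The verdict is wrong with probability $2^{-N}\le2e^{-N\gamma^2/8}$.

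\underline{\textbf{Test 3:}} Let $b=0$; the case $b=1$ is the same with $-g$ in place of $g$. The values $x_t$ are the true signals of $\cK_0$. They travel only on $0$-routes, which avoid $\cA_0$, so the adversary does not see them during the session. By \eqref{eq:silent}, the $1$-routes carry only default strings and strings supplied by the adversary. Consequently, $y_1,\ldots,y_N$ are determined by the past and by the signals of $\cA_0$ during the session.

Let $a_1,\ldots,a_N$ be the signals of $\cA_0$ in the silent steps. For values $a$ of positive probability under $\theta_0$, define
\[
\psi(a)=\min_{y\in\cS_{\cK_1}}\mathbb{E}^{\theta_0}\big[g(s_{\cU},s_{\cK_0},y)\,\big|\,s_{\cA_0}=a\big].
\]
Choosing a minimizer for each $a$ defines a kernel $\Phi_0$, so \eqref{eq:sep} gives $\mathbb{E}[\psi(a_t)]\ge\gamma$. By Hoeffding's inequality, an average of $N$ independent variables in $[-1,1]$ falls below its mean by $\gamma/2$ or more with probability at most $e^{-N\gamma^2/8}$. Hence $\frac1N\sum_t\psi(a_t)>\gamma/2$, except with that probability.

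Now condition also on the signals of $\cA_0$ during the session. The $y_t$ are then fixed, and the terms $g(z_t,x_t,y_t)$ are independent with means at least $\psi(a_t)$. A second use of Hoeffding's inequality gives $\frac1N\sum_tg(z_t,x_t,y_t)>\frac1N\sum_t\psi(a_t)-\gamma/2$, except with probability $e^{-N\gamma^2/8}$. Outside the two exceptional events, the sum is positive and the verdict is $0$.
\end{proof}

The next lemma passes from verdicts held by groups to the knowledge of one agent. It involves no probability.

\begin{lemma}\label{lem:separate}
Let $w_0,w_1$ be opposed worlds, and let $v\in\cC$ lie in no set that is deceivable for them. Then a good trace of $w_0$ and a good trace of $w_1$ never assign the same records to $v$.
\end{lemma}
\begin{proof}
Suppose they do. For $1\le r\le n+1$, let $\cU_r$ be the set of agents in $\cC$ whose records from the stages before $r$ agree in the two traces. Then
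\[
\cC=\cU_1\supseteq\cU_2\supseteq\cdots\supseteq\cU_{n+1}\ni v .
\]
We show that all $n$ inclusions are strict, which is impossible since $|\cC|\le n$.

Fix $r\le n$. For $i\notin\cA_b$, let $\lambda^b_i$ be the stage-$r$ label of $i$ in the trace of $w_b$. For $i\in\cC$, we have $\lambda_i^0=\lambda_i^1$ exactly when $i\in\cU_r$. Choose $j$ such that $\varphi_{r,j}(\lambda_i^0)\ne\varphi_{r,j}(\lambda_i^1)$ for all $i\in\cC\setminus\cU_r$. Put $\tau^b_i=\varphi_{r,j}(\lambda^b_i)$ for $i\notin\cA_b$, and $\tau_i^b=1$ for $i\in\cA_b$. Then
\[
\{i\in\cC:\tau^0_i=\tau^1_i\}=\cU_r .
\]
This set contains $v$, so it is non-empty and not deceivable. Stage $r$ therefore has a session indexed by $(w_0,w_1,j,\tau^0,\tau^1)$. By construction, this session is $0$-pertinent to the first trace and $1$-pertinent to the second. Both traces are good, so its verdict is $0$ in the first and $1$ in the second. The verdict is a function of the records of $\cU_r$ in this session. Hence some member of $\cU_r$ has different records in the two traces, and $\cU_{r+1}\ne\cU_r$.
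\end{proof}

\begin{proof}[Proof of part (i)]
By Lemma~\ref{lem:session}, given the past of an epoch, the actual trace fails to be good with probability at most
\[
\sum_{r=1}^n2M_re^{-N_r\gamma^2/8}\le\frac14 .
\]
Suppose it is good, and let $v$ be a regular agent in no deceivable set. Then $\ts$ qualifies in Step 3, and by Lemma~\ref{lem:separate} no other hypothesis does. So $v$ votes for $\ts$, and Lemma~\ref{lem:vote} gives the rate. All epochs follow the same finite schedule, so the message alphabet is finite.

It remains to bound $T$. Put $Q=mn^n\gamma^{-1}\log(2|\cS_{\cV}|+1)\ge2$. Then $M_r\le Q^{O(1)}(B_r+2)$ and $N_r\le Q^{O(1)}\log(B_r+2)$. A record has $O(N_r(n+\log|\cS_{\cV}|))$ bits, so
\[
B_{r+1}+2\le Q^{O(1)}(B_r+2)\log(B_r+2).
\]
Since $n\log Q\le Q^2$, induction gives $B_r+2\le Q^{O(r)}$ for $r\le n$. Therefore $T\le\sum_rM_r(N_r+n)\le Q^{O(n)}$.
\end{proof}

\begin{proof}[Proof of part (ii)]
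We use an auxiliary network in the style of \cite{flm}. Let $\cU\ni v$ be deceivable, and let the kernels $\Phi_0,\Phi_1$ produce a common law $P\in\cP_0\cap\cP_1$. The nodes of the auxiliary network are the members of $\cU$, and a copy $(k,b)$ of each $k\in\cK_b$ for $b=0,1$. Each node runs the program of the corresponding agent with independent coins. The signals of all nodes are i.i.d.\ over time with joint law $P$. Incoming edges are wired as follows.
\begin{itemize}
\item Let $(j,u)$ be an edge with $u\in\cU$. By (D1), $j\in\cU\cup\cA_0\cup\cA_1$. If $j\in\cU$, then $u$ hears $j$. If $j\in\cA_{1-b}\setminus\cA_b$, then $j\in\cK_b$, and $u$ hears $(j,b)$. If $j\in\cA_0\cap\cA_1$, then $u$ hears silence.
\item Let $(j,k)$ be an edge with $k\in\cK_b$. By the definition of witnesses, $j$ lies in $\cU$, $\cK_b$ or $\cA_b$. The node $(k,b)$ hears $j$, $(j,b)$ or silence, respectively.
\end{itemize}

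In world $w_0$, the adversary simulates the nodes $(k,1)$. It generates their signals by applying $\Phi_0$ to its own signals, independently at each step. The simulation also needs the messages sent from $\cU$ to $\cK_1$. By (D2), their recipients lie in $\cK_1\setminus\cC\subseteq\cA_0$, so the adversary receives them whatever the lag. On an edge from $j\in\cA_0\setminus\cA_1$ to $\cU$, it sends the message of $(j,1)$. On all other edges it is silent.

Let the actual agents in $\cU$ and $\cK_0$ play the nodes of $\cU$ and the nodes $(k,0)$. The signals of the actual and simulated nodes have joint law $P$ at each step. By induction on time, each node receives exactly the messages prescribed by the wiring above. Hence the view of $v$ in $w_0$ has the same law as its view in the auxiliary network. The symmetric strategy achieves the same in $w_1$. Under this common law, the disjoint events $\{\mu_{v,t}(\theta_0)\to1\}$ and $\{\mu_{v,t}(\theta_1)\to1\}$ cannot both have probability one, so $v$ does not learn.
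\end{proof}

\subsection{Proofs of Theorem \ref{thm:public} and Corollary \ref{cor:crash}}
\begin{proof}[Proof of Theorem \ref{thm:public}]
Use the rule of Section~\ref{sec:rule1}, but run a session only if $\cU$ is not weakly deceivable for its pair of worlds. If (D1) fails, use Test 1, whose analysis did not involve the lag.

Otherwise (D3$'$) fails, say for $b=0$; the other case is symmetric. The laws of $(s_{\cU},y)$ under $\theta_0$, with $y$ generated from $s_{\cA_0}$, form a polytope. It does not contain the law of $(s_{\cU},s_{\cK_1})$ under $\theta_1$. Choose $g(z,y)\in[-1,1]$ with mean at least $\gamma$ on the polytope and at most $-\gamma$ under the latter law, again with one $\gamma>0$ for all sessions. Run Test 3 with this $g$, with only the $1$-witnesses reporting.

If the session is $0$-pertinent, then by \eqref{eq:silent} no regular agent transmits any of its signals from the session. For every lag, the $y_t$ are thus determined by the past and the signals of $\cA_0$, and the two applications of Hoeffding's inequality are unchanged. If the session is $1$-pertinent, the $y_t$ are the true signals of $\cK_1$. The terms $g(z_t,y_t)$ are then i.i.d.\ with mean at most $-\gamma$, and one application suffices.

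So Lemma~\ref{lem:session} holds for the modified rule and every lag. Lemma~\ref{lem:separate} holds with ``weakly deceivable'' in place of ``deceivable'', by the same proof. The conclusion follows as in Theorem~\ref{thm:main}(i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:crash}]
Let $[\theta]_j$ be the class of hypotheses that give $s_j$ the same law as $\theta$ does. Append to the signal of agent $i$ a sign $\chi_i\in\{\pm1\}$, and a sign $\beta_i(j,H)$ for each $j\ne i$ and each class $H$ of agent $j$. Under $\theta$, let the signs be independent of the original signals, with density
\[
1+\frac{\epsilon}{n^2}\sum_{j\in\cV}\ \sum_{i\ne j}\chi_j\,\beta_i(j,[\theta]_j)
\]
relative to the uniform law. This density lies in $[1-\epsilon,1+\epsilon]$. Its marginal on a set $\cU$ keeps exactly the terms with $i,j\in\cU$. Taking $\cU$ to be a singleton proves (i). If $\cU$ contains no source for $\theta,\theta'$, then $[\theta]_j=[\theta']_j$ for all $j\in\cU$, which proves (ii).

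Suppose the path condition in (iii) holds, and let $v\in\cU\subseteq\cC$ for a pair of opposed worlds. If $\cU$ contains a source for $\theta_0,\theta_1$, then (D3$'$) fails. Otherwise the path condition for $\cA_1$ gives a source $j\in\cK_1$. Put $H=[\theta_1]_j\neq[\theta_0]_j$. Under $\theta_1$,
\[
\mathbb{E}[\chi_j\beta_v(j,H)]=\epsilon/n^2 .
\]
Under $\theta_0$, the sign $\beta_v(j,H)$ does not occur in the density, so it is uniform and independent of $s_{\cA_0}$. Any forged value of $\chi_j$ is then uncorrelated with it, and (D3$'$) fails again. By Theorem~\ref{thm:public}, $v$ can learn.

Conversely, suppose the path condition fails for $\cA$ and $\theta_0,\theta_1$. Take $\cA_0=\cA_1=\cA$, and let $\cU$ consist of all agents with a path to $v$ avoiding $\cA$, including $v$. Then $\cK_0=\cK_1=\emptyset$, so (D1) and (D2) hold. The set $\cU$ contains no source, so (D3) follows from (ii). By Theorem~\ref{thm:main}(ii), $v$ cannot learn.
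\end{proof}

\subsection{Proofs of Theorem \ref{thm:gauss} and Corollary \ref{cor:gauss}}
Put $a=|\cA|\le n-1$ and $\mse(\kappa)=1/(\sigma^{-2}+\kappa)\le1$ for $\kappa\ge0$. From \eqref{eq:param},
\begin{equation}\label{eq:gap}
\mse(a)-\mse(a+\tfrac12)\ge\Gamma=100n\eta .
\end{equation}

\begin{lemma}\label{lem:block}
Under the assumptions of Theorem~\ref{thm:gauss}, consider a block of $\theta$. Condition on a past in which $\hat h_i=h_i(\ts)$ for all regular $i$. With probability at least $1-1/(4m)$, the score of every regular agent is
\[
\text{at least }\ \mse(a)-\sigma^2-4\eta\ \text{ if }\theta=\ts,\qquad
\text{at most }\ \mse(a)-\sigma^2-13n\eta\ \text{ if }\theta\ne\ts .
\]
\end{lemma}
\begin{proof}
Let $X\in\mathbb{R}^N$ list the values $\sigma W_t$ in the silent steps. For regular $i$, write $y_i=X+d_i$ and $z_i=X+e_i$. The coordinates of $d_i$ and $e_i$ are centered and jointly Gaussian, with variances $\nu=1+1/(2n)$ and $1+2n$ and with covariance $1-1=0$. So the $e_i$ are independent of $X$, of all the $y_j$, and of the signals of $\cA$.

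\underline{\textbf{Step 1:}} \emph{The private losses remain accurate.} Define
\[
L(p)=\|p\|^2-2\langle p,X\rangle=\|p-X\|^2-\|X\|^2 ,
\]
so that $L_i(p)-L(p)=-2\langle p,e_i\rangle$. Every vector that a regular agent holds or considers as a candidate has norm at most $2$, by convexity.

In each round, a regular agent has at most $2n+3$ options: it stays, or it chooses one of at most $n+1$ offers and one of two step sizes. A \emph{pattern} prescribes an option for each regular agent in each round, with offers named by their origin. There are at most $(2n+3)^{nR}$ patterns. In the \emph{forced run} of a pattern, the adversary follows its strategy, and each regular agent takes the prescribed option, staying if that option is unavailable. The actual run equals the forced run of its own pattern.

A forced run is determined by the past, the $y_j$, and the signals of $\cA$ in the block. It is therefore independent of the $e_i$. For any held or candidate vector $p$ of agent $i$ in that run, $\langle p,e_i\rangle$ is conditionally a centered Gaussian with variance at most $4(1+2n)/N\le12n/N$. Thus $|\langle p,e_i\rangle|>\eta^2/4$ with probability at most $2e^{-N\eta^4/(384n)}$. A union bound shows that, in the actual run,
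\begin{equation}\label{eq:accurate}
|L_i(p)-L(p)|\le\eta^2/2\quad\text{for all regular $i$ and all its held or candidate vectors $p$,}
\end{equation}
except with probability at most
\begin{equation}\label{eq:fail}
2nR\,(2n+3)^{nR+1}e^{-N\eta^4/(384n)} .
\end{equation}

We also use the standard chi-square bound. If $Y\in\mathbb{R}^N$ has i.i.d.\ centered Gaussian coordinates of variance $\omega$, then
\begin{equation}\label{eq:chi}
\big|\|Y\|^2-\omega\big|\le\eta\,\omega\quad\text{except with probability at most }2e^{-N\eta^2/8}.
\end{equation}
Applying it to $X$ and to the $y_i$, whose variances are at most $5/2$, we may assume that $\big|\|X\|^2-\sigma^2\big|\le\eta$, that $\|X\|\le2$, and that $\|y_i\|\le2$ for all regular $i$.

\underline{\textbf{Step 2:}} \emph{Lower bounding the score of the true state.} Let $\theta=\ts$. No regular agent objects, so each forced run is determined by the past and the signals of $\cA$ alone. Let $\bar X$ be the conditional mean of $X$ given these signals, and put $D=X-\bar X$. The vector $D$ is independent of the forced runs, and its coordinates are i.i.d.\ centered Gaussians of variance $\mse(a)\le1$. By a union bound over patterns, the final vector $p$ of every regular agent satisfies
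\[
|\langle p-\bar X,D\rangle|\le\eta\|p-\bar X\|,
\]
except with probability $2n(2n+3)^{nR}e^{-N\eta^2/2}$, which is at most \eqref{eq:fail}. Applying \eqref{eq:chi} to $D$, we get
\[
\|p-X\|^2\ge\|p-\bar X\|^2-2\eta\|p-\bar X\|+\|D\|^2\ge\|D\|^2-\eta^2\ge\mse(a)-2\eta .
\]
Subtracting $\|X\|^2\le\sigma^2+\eta$ and using \eqref{eq:accurate} gives the first bound.

\underline{\textbf{Step 3:}} \emph{Upper bounding the score of a false state.} Let $\theta\ne\ts$. By \eqref{eq:accurate}, each move of a regular agent $i$ lowers $L(p_i)$ by at least $\eta^2$. Since $L(0)=0$ and $L\ge-4$, the regular agents make at most $4n/\eta^2<R$ moves in total. So there is a round in which none of them moves. In what follows, $p_i$ denotes the vector held in that round. By \eqref{eq:accurate},
\begin{equation}\label{eq:quiet}
L(p)\ge L(p_i)-3\eta^2\quad\text{for every candidate $p$ of a regular agent $i$ in that round.}
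\end{equation}

Let $(j,i)$ be an edge between regular agents. The identity
\[
L\Big(\frac{p_i+p_j}{2}\Big)=\frac{L(p_i)+L(p_j)}{2}-\frac{\|p_i-p_j\|^2}{4}
\]
and \eqref{eq:quiet} give $\|p_i-p_j\|^2\le2\big(L(p_j)-L(p_i)\big)+12\eta^2$. By condition (i) of the theorem, any two regular agents $i,v$ lie on a closed walk of length $\ell\le2n$ through regular agents. Along this walk the differences of $L$ cancel, so the squared distances sum to at most $12\ell\eta^2$. By Cauchy--Schwarz, the distances sum to at most $\sqrt{12}\,\ell\eta$. The walk goes from $i$ to $v$ and back, so
\begin{equation}\label{eq:close}
\|p_i-p_v\|\le\sqrt{12}\,n\eta\le4n\eta .
\end{equation}

Define $F(p,q)=\langle p-X,q-p\rangle$. For every $\alpha$,
\begin{equation}\label{eq:expand}
L\big(p+\alpha(q-p)\big)=L(p)+2\alpha F(p,q)+\alpha^2\|q-p\|^2 .
\end{equation}
Let $q$ be an offer of a regular agent $i$, so that $\|q-p_i\|\le4$. Taking $\alpha=\eta$ and using \eqref{eq:quiet} yields $F(p_i,q)\ge-10\eta$. Moreover, for any regular $v$,
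\[
|F(p_v,q)-F(p_i,q)|=|\langle p_v-p_i,\;q+X-p_v-p_i\rangle|\le8\|p_v-p_i\|\le32n\eta
\]
by \eqref{eq:close}. Hence $F(p_v,q)\ge-42n\eta$ for $q=0$, and for $q=y_i$ whenever $i$ is regular and objects. Since $F$ is affine in $q$, this bound extends to every convex combination $q$ of these vectors. Taking $\alpha=1$ in \eqref{eq:expand}, we obtain for all such $q$
\begin{equation}\label{eq:opt}
L(p_v)\le L(q)+84n\eta .
\end{equation}

By condition (ii) of the theorem, there is a set $\mathcal{I}$ of $a+1$ regular agents that object. Put
\[
\kappa=\frac{a+1}{\nu}\ge(a+1)\Big(1-\frac1{2n}\Big)\ge a+\frac12,\qquad q=\frac{\mse(\kappa)}{\nu}\sum_{i\in\mathcal{I}}y_i .
\]
The weights sum to $\kappa\mse(\kappa)<1$, so \eqref{eq:opt} applies. The vector $q$ is the conditional mean of $X$ given $(y_i)_{i\in\mathcal{I}}$, and $q-X$ has i.i.d.\ centered Gaussian coordinates of variance $\mse(\kappa)$. By \eqref{eq:chi} and \eqref{eq:gap},
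\[
L(q)\le\mse(\kappa)-\sigma^2+2\eta\le\mse(a)-\sigma^2-100n\eta+2\eta .
\]
Later moves only lower $L(p_v)$. With \eqref{eq:opt} and \eqref{eq:accurate}, the score of $v$ is at most $\mse(a)-\sigma^2-16n\eta+3\eta$, which gives the second bound.

Finally, the probability of the excluded events is at most twice \eqref{eq:fail}, plus $n+2$ times the probability in \eqref{eq:chi}. By \eqref{eq:param}, $N\eta^4/n\ge C_0nR\log(mn)$. The total is therefore at most $1/(4m)$ when $C_0$ is a large enough absolute constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Call a block \emph{bad} if all regular agents start it with $\hat h_i=h_i(\ts)$ but the conclusion of Lemma~\ref{lem:block} fails. Let $E_k$ be the event that epoch $k$ contains a bad block. Given the past of the epoch, $E_k$ has probability at most $1/4$. By the strong law of large numbers, almost surely the estimates $\hat h_i$ of all regular agents are correct from some time on. In every later epoch without a bad block, $\ts$ has the strictly largest score at every regular agent, because $13n\eta>4\eta$. Lemma~\ref{lem:vote} gives the rate.

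From \eqref{eq:param}, $N=O(n^3\eta^{-6}\log(mn))$ and $\eta^{-1}=200n(n+\sigma^{-2})^2$, which gives the bound on $T$. Each round of Step 3 costs an agent $O(nN)$ arithmetic operations.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
For (i), every world satisfies both conditions of Theorem~\ref{thm:gauss}. For the other parts we exhibit a deceivable set containing $v$ and apply Theorem~\ref{thm:main}(ii).

Suppose $|\cS(\theta_0,\theta_1)|\le2f$. Partition the sources into sets $\cA_0,\cA_1$ of size at most $f$, and take $\cU=\cC$. Then (D1) and (D2) hold, and $\cK_{1-b}\subseteq\cA_b$. Let $\Phi_b$ add $h_k(\theta_{1-b})-h_k(\theta_b)$ to $s_k$ for each $k\in\cK_{1-b}$. The two resulting laws are Gaussian with the same mean and covariance, so (D3) holds.

Next suppose a set $\cA\not\ni v$ of size at most $f$ meets every path from the sources to $v$. Take $\cA_0=\cA_1=\cA$, and let $\cU$ consist of the agents with a path to $v$ avoiding $\cA$. This set has no witnesses and contains no source. By \eqref{eq:gauss}, $s_{\cU}$ has the same law under both hypotheses, so $\cU$ is deceivable.

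For (iii), partition the separating set into sets $\cA_0,\cA_1$ of size at most $f$, and let $\cU$ be the component of $v$ in $\cG-(\cA_0\cup\cA_1)$. It satisfies (D1) and (D2) and contains no source. The signals are independent, so (D3) holds with the kernels described at the start of Section~\ref{sec:discuss}.
\end{proof}

\section{Conclusion}
When the signals of regular agents are hidden from the adversary, resilience depends on their joint law and not only on their marginals. For known finite models with private or slowly overheard links, deceivable sets are the only obstacle to learning. Even under immediate eavesdropping, suitable weak correlation can remove the need for redundancy beyond that required by crash faults, and common Gaussian noise lets a local rule work with connectivity $f+1$. The exact condition under immediate eavesdropping remains open, as do the optimal learning rates.

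\begin{thebibliography}{99}
\bibitem{jad} A. Jadbabaie, P. Molavi, A. Sandroni and A. Tahbaz-Salehi. Non-Bayesian social learning. \emph{Games and Economic Behavior}, 76, 2012.
\bibitem{nedic} A. Nedi\'c, A. Olshevsky and C. A. Uribe. Fast convergence rates for distributed non-Bayesian learning. \emph{IEEE Transactions on Automatic Control}, 62, 2017.
\bibitem{lalitha} A. Lalitha, T. Javidi and A. Sarwate. Social learning and distributed hypothesis testing. \emph{IEEE Transactions on Information Theory}, 64, 2018.
\bibitem{su} L. Su and N. H. Vaidya. Defending non-Bayesian learning against adversarial attacks. arXiv:1606.08883, 2016.
\bibitem{mrs} A. Mitra, J. A. Richards and S. Sundaram. A new approach for distributed hypothesis testing with extensions to Byzantine-resilience. arXiv:1903.05817, 2019.
\bibitem{mrs2} A. Mitra, J. A. Richards and S. Sundaram. A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine-resilience. arXiv:1907.03588, 2019.
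\bibitem{wu} B. Wu, S. Carr, S. Bharadwaj, Z. Xu and U. Topcu. Byzantine-resilient distributed hypothesis testing with time-varying network topology. arXiv:2008.00164, 2020.
\bibitem{dolev} D. Dolev. The Byzantine generals strike again. \emph{Journal of Algorithms}, 3, 1982.
\bibitem{flm} M. J. Fischer, N. A. Lynch and M. Merritt. Easy impossibility proofs for distributed consensus problems. \emph{Distributed Computing}, 1, 1986.
\bibitem{mw} U. Maurer and S. Wolf. Secret-key agreement over unauthenticated public channels, Parts I and II. \emph{IEEE Transactions on Information Theory}, 49, 2003.
\bibitem{npsw} V. Narayanan, V. M. Prabhakaran, N. Sangwan and S. Watanabe. Complete characterization of broadcast and pseudo-signatures from correlations. Cryptology ePrint Archive, Paper 2023/233.
\bibitem{asnp} H. K. P. Anilkumar, N. Sangwan, V. Narayanan and V. M. Prabhakaran. Byzantine distributed function computation. arXiv:2503.01522, 2025.
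\bibitem{bf} A. Beimel and M. Franklin. Reliable communication over partially authenticated networks. \emph{Theoretical Computer Science}, 220, 1999.
\bibitem{dw} Y. Desmedt and Y. Wang. Perfectly secure message transmission revisited. In \emph{EUROCRYPT}, 2002.
\bibitem{sgsr} B. Shankar, P. Gopal, K. Srinathan and C. Pandu Rangan. Unconditionally reliable message transmission in directed networks. In \emph{SODA}, 2008.
\bibitem{mc} A. Mallick and I. Chebolu. What information survives authenticated Byzantine communication? arXiv:2611.30473, 2026.
\bibitem{fission} J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission: Splitting a single data point. \emph{Journal of the American Statistical Association}, 120, 2025.
\bibitem{zeno} C. Xie, O. Koyejo and I. Gupta. Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance. In \emph{ICML}, 2019.
\bibitem{ladder} A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. In \emph{ICML}, 2015.
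\bibitem{krr} M. Kearns, A. Roth and E. Ryu. Networked information aggregation via machine learning. arXiv:2507.09683, 2025.
\end{thebibliography}
\end{document}
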